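# Comparing Euclidean with Non-Euclidean Metrics in Instance-Averaging Learning Algorithms

Claude

*Autonomous unpublished manuscript*

Problem Area: Concept Learning
General Approach: Instance-Based Algorithms
Evaluation Criteria: Theoretical

## Abstract

An error-driven instance-averaging algorithm stores each misclassified instance as a new prototype. After a correct classification it moves the nearest prototype a fraction of the way (the *gain*) toward the instance. Kibler and Aha (1988) asked when such algorithms work, and left open whether the metric affects what can be learned. We answer both questions in terms of mistakes on arbitrary training sequences, for noise-free, disjoint, compact concepts in a finite-dimensional normed space.

If no concept meets the convex hull of another, averaging makes $O(n/\log n)$ mistakes on $n$ instances. For Bradshaw's running-mean algorithm this condition is also necessary, if the mistake rate is to vanish on slightly enlarged concepts.

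Under this condition, norms fall into two classes. If the norm comes from an inner product, or there are only two attributes, then summable gains give a finite mistake bound, and Bradshaw's mistake rate decreases polynomially. In every other norm, including the city-block and maximum norms in three dimensions, both statements fail on two disjoint balls. There the worst case is $\Theta(n/\log n)$ mistakes, both for Bradshaw's algorithm and for sufficiently slowly decaying summable gains. The same division appears under independent sampling: expected storage can be bounded in terms of the concepts and the total gain alone exactly for norms of the first class.

## 1 Introduction

This paper concerns learning from examples with algorithms that describe concepts by a set of labeled points, called *prototypes*. A new instance receives the label of its nearest prototype. To limit storage, an error-driven algorithm adds a prototype only when it makes a mistake. *Instance-saving* algorithms discard the other instances (Hart, 1968). *Instance-averaging* algorithms blend them into existing prototypes (Sebestyen, 1962; Kohonen, 1986; Bradshaw, 1987).

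Kibler and Aha (1988) compared these approaches. They proved convergence theorems for saving, but found no condition on the shape of a concept under which averaging is guaranteed to succeed. They also questioned whether the classification metric has any bearing on which concepts are learnable, and deferred a comparison of metrics to later research.

The theory of saving has since grown considerably (Aha, Kibler, & Albert, 1991; Kulkarni & Posner, 1995; Dasgupta & So, 2024). Averaging has been analyzed mainly as clustering, with a fixed number of Euclidean prototypes and independent instances (MacQueen, 1967; Dasgupta, Mahajan, & So, 2022). Moore (1989) discussed the proliferation of moving prototypes, and Ackerman and Dasgupta (2014) studied the effect of bad orderings on incremental clustering. We know of no published result that relates the storage or mistakes of error-driven averaging to its metric.

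We show that the metric can decide whether mistakes ever stop. The cause is visible with three attributes. In the city-block metric, the origin is at distance $1$ from each of $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$, while their average is at distance $4/3$ from each. A prototype can therefore move away from all the instances that attract it. We use this effect to drive prototypes together exponentially fast, so that the algorithm must keep replacing them. The effect occurs in every non-Euclidean norm of dimension at least three.

Section 2 defines the algorithms. Section 3 proves convergence under a condition on concept shape and shows that the condition is needed. Section 4 proves lower bounds, for both chosen and random sequences, and ends with the characterization of the norms (Theorem 6).

## 2 A Family of Instance-Averaging Algorithms

The instance space is $\mathbb R^d$, $d\ge2$, with a norm $\|\cdot\|$. We write $B(x,r)$ for a closed ball. A *target* consists of finitely many, and at least two, disjoint nonempty compact sets $C_1,C_2,\dots$, called *concepts*. A *training sequence* is any sequence of points of the concepts, each labeled by its concept. Repetitions are allowed.

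An algorithm is specified by *gains* $a_1,a_2,\ldots\in[0,1/2]$ and a *threshold* $\tau\in(0,\infty]$, as in Figure 1. Its *total gain* is $A=\sum_j a_j$. Unless a threshold is mentioned, $\tau=\infty$. Ties may be broken arbitrarily.

```
1  Store the first instance (this counts as a mistake)
2  For each later instance x:
   2.1  Let p be a prototype nearest to x
   2.2  IF p has the label of x AND ||x - p|| < tau
   2.3     THEN p := p + a_j (x - p), where this is p's j-th update
   2.4     ELSE store x as a new prototype
```
Figure 1: Error-driven averaging.

Zero gains give the *growth* algorithm of Kibler and Aha. The gains $a_j=1/(j+1)$ keep each prototype at the mean of its instances, which gives Bradshaw's *disjunctive spanning* (DS) algorithm. Small, gradually decreasing gains are in the spirit of Kohonen's rule. The threshold is due to Sebestyen.

Let $S(n)$ be the largest number of prototypes produced by a training sequence of length $n$. Every mistake creates a prototype, and without a threshold the two counts are equal.

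We use three further definitions.

- A target is *hull-separated* if $\gamma=\min_{i\ne j}\operatorname{dist}(C_i,\operatorname{conv}C_j)$ is positive. Disjoint convex concepts qualify. So does the exclusive-or arrangement of four small balls at the corners of a square.
- A target is *wide* if some component $U$ of the interior of a concept contains points $b,o$, and another concept contains a point $z$, with $\|b-z\|<\|b-o\|$. Two disjoint unit balls with a gap smaller than $2$ form a wide, hull-separated target.
- A norm is *tame* if it comes from an inner product or if $d=2$. Otherwise it is *wild*.

Table 1 summarizes the worst-case results.

| Gains | Inner-product norm | Other norm, $d=2$ | Other norm, $d\ge3$ |
|---|---|---|---|
| Growth: $a_j=0$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $a_j=\rho^j/2$, with $\rho<1$ near $1$ | $O(1)$ | $O(1)$ | $\Theta(n/\log n)$ |
| DS: $a_j=1/(j+1)$ | $\Omega(n^{d/(d+2)})$, $O(n^{d/(d+1)})$ | $\Omega(n^{1/2})$, $O(n^{4/5})$ | $\Theta(n/\log n)$ |

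Table 1: $S(n)$ for a fixed wide, hull-separated target. How near $\rho$ must be to $1$ depends on the norm and the target. The first row is the standard packing bound.

## 3 Convergence of Instance-Averaging Algorithms

The growth algorithm is easy to analyze on separated concepts. Each stored instance is far from all earlier ones, and only finitely many such points fit in a bounded region. Averaging lets prototypes approach one another, so we begin by limiting how fast they can do so. Dasgupta, Mahajan, and So (2022) use the qualitative fact that Euclidean prototypes remain distinct.

In the plane we need the *antinorm* $|y|_*=\max_{\|e\|\le1}\det(y,e)$, a classical companion of the norm (see Martini & Swanepoel, 2006).

**Lemma 1.** *Let $\|x-p\|\le\|x-q\|$ and $p'=p+a(x-p)$, where $0\le a\le1/2$.*

*(a) In every norm, $\|p'-q\|\ge\frac12\|p-q\|$.*

*(b) In an inner-product norm, $\|p'-q\|\ge(1-a/2)\|p-q\|$.*

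*(c) If $d=2$, then $|p'-q|_*\ge(1-a)|p-q|_*$.*

Proof: Put $y=p-q$ and $v=x-p$. Then $\|v\|\le\|v+y\|$ and $p'-q=y+av$. We may assume $y\neq0$.

For (a), add the inequalities
$$\|y+av\|\ge\|y+v\|-(1-a)\|v\|\ge a\|v\|,\qquad \|y+av\|\ge\|y\|-a\|v\|.$$

For (b), the hypothesis says that $\langle v,y\rangle\ge-\|y\|^2/2$. Hence $\|y+av\|\,\|y\|\ge\langle y+av,y\rangle\ge(1-a/2)\|y\|^2$.

For (c), the convex function $t\mapsto\|v+ty\|$ is no larger at $0$ than at $1$, so it has a minimizer $t_0\le1$. With $w=v+t_0y$ we have $y+av=(1-at_0)y+aw$. If $w=0$ we are done. Otherwise $w$ is a shortest vector on a line where $\det(y,\cdot)$ is a nonzero constant. One of the vectors $e=\pm w/\|w\|$ therefore attains the maximum defining $|y|_*$, and
$$|y+av|_*\ge\det(y+av,e)=(1-at_0)|y|_*\ge(1-a)|y|_*.\qquad\blacksquare$$

Call a prototype a *$\gamma$-insertion* if, when stored, it was at distance at least $\gamma$ from all existing prototypes.

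**Lemma 2.** *Present $n\ge2$ arbitrarily labeled instances from a set of diameter at most $D$, using any threshold. For $0<\gamma\le D$, the number of $\gamma$-insertions is at most:*

*(a) $4dn/\log_2n+(3D/\gamma)^d\sqrt n$, for every norm and all gains;*

*(b) $(1+2\cdot4^AD/\gamma)^d$ in an inner-product norm, and $(1+2\Lambda\,16^AD/\gamma)^2$ when $d=2$, where $\Lambda$ depends only on the norm;*

*(c) for the DS gains, $O_d\big((nD/\gamma)^{d/(d+1)}\big)$ in an inner-product norm, and $O(n^{4/5})$ for a fixed planar norm and fixed $D/\gamma$.*

Proof: Let $F(a)$ be the applicable factor in Lemma 1, namely $1/2$, $1-a/2$ or $1-a$. Put $P_W=\prod_{j\le W}F(a_j)$. In the first two cases let $\Lambda=1$. In the third, let $\Lambda$ be the ratio of the largest to the smallest value of $|y|_*/\|y\|$.

At most $n/(W+1)$ prototypes receive more than $W$ updates. Consider two $\gamma$-insertions that each receive at most $W$. They were at least $\gamma$ apart when the later one was stored, and Lemma 1 applies to every subsequent update of either. They therefore finish at least $\gamma P_W^2/\Lambda$ apart. All prototypes lie in the convex hull of the instances, and hence in a ball of radius $D$. Comparing volumes bounds the number of $\gamma$-insertions by
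$$\left\lfloor\frac n{W+1}\right\rfloor+\left(1+\frac{2\Lambda D}{\gamma P_W^2}\right)^d.$$

For (a), use $P_W=2^{-W}$ and $W=\lfloor(\log_2n)/(4d)\rfloor$.

For (b), take $W=n$, and use $1-a/2\ge2^{-a}$ and $1-a\ge4^{-a}$ on $[0,1/2]$.

For (c) in an inner-product norm, $(1-a_j/2)^2\ge j/(j+1)$ gives $P_W^2\ge1/(W+1)$. The claim is trivial if $n\le(D/\gamma)^d$. Otherwise take $W+1=\lceil(n\gamma^d/D^d)^{1/(d+1)}\rceil$. In the plane $P_W=1/(W+1)$, and we take $W+1=\lceil n^{1/5}\rceil$. ■

**Theorem 1.** *Suppose either that the target is hull-separated and there is no threshold, or that the threshold is smaller than the least distance between concepts. Then:*

*(a) $S(n)=O(n/\log n)$ for every norm and all gains.*

*(b) If the norm is tame and $A<\infty$, then $S(n)$ is bounded by a constant that depends on the gains only through an upper bound on $A$.*

*(c) With the DS gains, $S(n)=O(n^{d/(d+1)})$ in an inner-product norm, and $S(n)=O(n^{4/5})$ in every planar norm.*

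Proof: By Lemma 2, it suffices to show that every prototype is a $\gamma$-insertion for a fixed $\gamma>0$.

Without a threshold, the prototype nearest to a newly stored instance has another label. That prototype lies in the convex hull of its own concept, so hull-separation supplies $\gamma$.

Now let $\tau$ be smaller than the least distance $\delta$ between concepts. Each prototype is within $\tau$ of the last instance it absorbed or was created from, and so within $\tau$ of its concept. The prototype nearest to a newly stored instance is either at least $\tau$ away or has another label. In the latter case it is at least $\delta-\tau$ away. Take $\gamma=\min(\tau,\delta-\tau)$. ■

Two consequences connect these bounds with the setting of Kibler and Aha.

- For independent instances from any distribution on the target, the expected error averaged over the first $n$ steps is at most $S(n)/n$. In case (b) the successive errors have finite expected sum, so the error tends to zero almost surely.
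- Lemma 2 also handles touching concepts. Partition the Euclidean unit square into finitely many polygonal concepts, draw $n$ independent uniform instances, and present them in any order. Put $\gamma=n^{-1/5}$. Use the DS gains, with no threshold if the concepts are convex and with $\tau=\gamma$ otherwise. A stored instance that is not a $\gamma$-insertion lies within $2\gamma$ of another concept, and such points occupy area $O(\gamma)$. Expected storage is thus $O(n\gamma+(n/\gamma)^{2/3})=O(n^{4/5})$.

Bradshaw (1987) and Kibler and Aha (1988) observed that an average may fall outside its concept. Combining this with a geometrically converging sequence, a device also used by Dasgupta and So (2024), shows that hull-separation is the right shape condition.

**Theorem 2.** *Use DS in any norm. If the convex hull of one concept meets the interior of another, there is an infinite training sequence on which all but finitely many instances are misclassified. Consequently, a target is hull-separated if and only if, for some $\epsilon>0$, the closed $\epsilon$-neighborhoods of its concepts form a target with $S(n)=o(n)$.*

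Proof: Suppose $\operatorname{conv}C_i$ meets the interior of $C_j$. Means of finite sequences from $C_i$ are dense in $\operatorname{conv}C_i$, so one such mean $g$ is interior to $C_j$. Presenting that sequence leaves $g$ as the only prototype.

Next present $g+3^{-t}e$ for $t=1,2,\dots$, where $e\ne0$ is short enough that all these points lie in $C_j$. Each is strictly closer to $g$ than to any of its predecessors, so each is misclassified.

For the second statement, a hull-separated target remains hull-separated when $\epsilon=\gamma/3$, and Theorem 1 applies. If the target is not hull-separated, some point lies in $\operatorname{conv}C_i\cap C_j$ with $i\neq j$. This point is interior to every $\epsilon$-neighborhood of $C_j$, so the first statement applies. ■

## 4 Performance under Different Metrics

We now show that Theorem 1(a) is sharp in every wild norm. The geometric input is the following dual form of the Blaschke–Kakutani theorem (Kakutani, 1939).

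> **Theorem (James, 1947).** Let $d\ge3$. Suppose that for every $u\ne0$ there is a hyperplane through the origin all of whose vectors $w$ satisfy $\|w+tu\|\ge\|w\|$ for every real $t$. Then the norm comes from an inner product.

The division between tame and wild norms is familiar from static problems about whether optimal centers lie in a convex hull (Klee, 1960; Wendell & Hurter, 1973). The next lemma restates that classical phenomenon in the form we need. A *norming functional* of $v\neq0$ is a linear functional $\varphi$ with $\varphi(v)=\|v\|$ and $\varphi(y)\le\|y\|$ for all $y$.

**Lemma 3.** *In a wild norm there are a unit vector $u$ and linearly independent vectors $v_1,\dots,v_s$, with norming functionals $\varphi_1,\dots,\varphi_s$, such that*
$$v_1+\dots+v_s=-u\qquad\text{and}\qquad\varphi_i(u)>0\ \text{ for all } i.$$

Proof: For a unit vector $u$, let $G$ be the set of nonzero vectors having a norming functional that is positive at $u$. This set is closed under positive scaling and contains every $v$ with $\|v-u\|<1/2$.

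Suppose the convex cone generated by $G$ omits $-u$. Then some nonzero linear functional $f$ is nonnegative on $G$. Since $u$ is interior to $G$, we have $f(u)>0$. Let $f(w)=0$ and $0<t<t'$. The vector $w-tu$ is nonzero and outside $G$, so a norming functional $\varphi$ of it has $\varphi(u)\le0$. Hence
$$\|w-t'u\|\ge\varphi(w-t'u)\ge\|w-tu\|.$$
Letting $t\to0$ gives $\|w-t'u\|\ge\|w\|$. Replacing $w$ by $-w$ handles the other sign. Thus the kernel of $f$ satisfies James's condition for $u$.

In a wild norm this cannot happen for every $u$. So for some $u$, the vector $-u$ is a positive combination of members of $G$. By Carathéodory's theorem for cones, they can be chosen linearly independent. Absorb the coefficients into the vectors. ■

In the three-dimensional city-block norm we may take $u=(1,1,1)/3$ and $v_i=-e_i/3$, where $\varphi_i$ has coefficient $-1$ in position $i$ and $+1$ elsewhere.

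**Theorem 3.** *Fix a wild norm, a wide target and a threshold $\tau\in(0,\infty]$. There are constants $\theta\in(0,1)$ and $A_0<\infty$ with the following property. Suppose that for some $j_0$,*
$$\theta a_j\le a_{j+1}\le a_j\quad(j\ge j_0),\qquad\sum_{j\ge j_0}a_j\ge A_0.$$
*Then there is an infinite training sequence whose first $n$ instances produce $\Omega(n/\log n)$ mistakes. In particular, this holds for the DS gains, and for the summable gains $a_j=\rho^j/2$ whenever $\rho<1$ is close enough to $1$.*

Proof: Take $U,b,o,z$ from the definition of a wide target, and $u,v_i,\varphi_i$ from Lemma 3. We repeatedly cause a mistake at $b$ and then park the resulting prototype near $o$.

*Creating a prototype.* Choose $h>0$ so that $B(o,4h)\subset U$ and every point of this ball is farther from $b$ than $z$ is. The open set $U\setminus\{o\}$ is connected, so it contains a polygonal path $\Gamma$ from $b$ to $o+hu$. Choose $0<R<\min(h/10,\tau)$ so that all points within $4R$ of $\Gamma$ lie in $U\setminus\{o\}$.

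Present $o$ and then $z$, both of which are stored. All later instances will come from $U$, so $z$ never moves. Call a prototype *parked* once we leave it in $B(o,R)$. Whenever all prototypes other than $z$ are parked, presenting $b$ causes a mistake and creates a prototype $p$.

*Bringing it to $o+hu$.* While $p$ lies on $\Gamma$, every point of $B(p,R)$ belongs to $U$ and has $p$ as its unique nearest prototype. The $j$-th update can therefore displace $p$ by any vector of length at most $a_jR$.

Use up the first $j_0-1$ updates by presenting $b$. Then lead $p$ along $\Gamma$, taking full steps except for the last one on each segment. The gains used along the path total at most
$$A_1=\operatorname{length}(\Gamma)/R+(\text{number of segments})/2.$$
We will choose $A_0>A_1$. Then $p$ arrives after a number $J$ of updates that is the same for every prototype.

*Parking it.* Put
$$V=\sum_i\|v_i\|,\qquad\kappa=\frac{\min_i\varphi_i(u)}{2V}\le\frac12,\qquad\beta_\ell=\frac{R\,a_{J+\ell s}}V,\qquad t_k=R\Big(1-\frac1k\Big).$$
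Suppose the parked prototypes are $o+t_1u,\dots,o+t_ku$. Write $p=o+(t_k+H)u$. We reduce $H$ from $h-t_k$ to $g_k=t_{k+1}-t_k$ in rounds of $s$ updates.

In round $\ell$, put $\lambda=\min(\kappa H,\ \beta_\ell,\ H-g_k)$. For $i=1,\dots,s$ in turn, present
$$x=p+(\lambda/a)v_i,$$
where $p$ is the current position and $a$ is the gain of its next update.

We check that $x$ is averaged into $p$. Since $a\ge a_{J+\ell s}$, we have $\|x-p\|\le R$. During the round, $p$ stays within $\lambda V\le R$ of the segment from $o$ to $o+hu$. Thus $x\in B(o,2h)\subset U$, and $\|x-z\|>2h>R$. For a parked prototype $q$,
$$p-q=H'u+\lambda(v_1+\dots+v_{i-1})\quad\text{with }H'\ge H.$$
It follows that $\varphi_i(p-q)\ge H\varphi_i(u)-\kappa HV>0$, and so
$$\|x-q\|\ge\varphi_i(x-q)=\|x-p\|+\varphi_i(p-q)>\|x-p\|.$$
The update therefore moves $p$ by $\lambda v_i$. The whole round moves it by $-\lambda u$, replacing $H$ with $H-\lambda$.

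*Counting the instances.* Choose $\theta=(1-\kappa)^{1/s}$ and $A_0=A_1+s+sVh/R$. Since the gains are nonincreasing from $j_0$ on,
$$\sum_{\ell\ge1}\beta_\ell\ \ge\ \frac R{sV}\sum_{j\ge J+s}a_j\ \ge\ \frac R{sV}\Big(A_0-A_1-\frac s2\Big)\ >\ h.$$
Hence $\beta_1+\dots+\beta_{\ell_0}>h$ for some $\ell_0$ independent of $k$. Within $\ell_0$ rounds, either parking finishes or $\kappa H\le\beta_\ell$.

The latter inequality persists, because $\beta_{\ell+1}\ge(1-\kappa)\beta_\ell$. From then on, every round but the last multiplies $H$ by $1-\kappa$. As $g_k=R/(k(k+1))$, parking takes $O(\log(k+1))$ rounds. The first $m$ mistakes therefore occur within $O(m\log m)$ instances. ■

Every prototype in this construction stays inside its own concept. The failure is thus different from the misplaced averages that motivated thresholding. With the DS gains, no fixed threshold prevents it.

In tame norms DS does better, although its worst-case storage is still polynomially large.

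**Theorem 4.** *For every norm and every wide target, DS has $S(n)=\Omega(n^{d/(d+2)})$.*

Proof: Take any unit vector $u$ with norming functional $\varphi$. Create prototypes and bring them to $o+hu$ as in Theorem 3. Those two steps did not use wildness.

For small $\epsilon$, the parking sites are the points $o+y+tu$ defined as follows. The vector $y$ ranges over a maximal $\epsilon$-separated subset of $\ker\varphi\cap B(0,R/2)$ that contains $0$. The number $t$ ranges over the multiples of $\epsilon$ in $[0,R/2]$. There are $\Theta(\epsilon^{-d})$ sites, any two at least $\epsilon$ apart. We fill them in order of nondecreasing $t$, starting with $o$.

To fill $w=o+y+tu$, first lead $p$ from $o+hu$ to $o+hu+y$ using instances within $R$ of $p$. This takes boundedly many updates. Now $p=w+Hu$ with $H\le h$.

While $H>\epsilon/4$, present $x=p-\frac12(H-\epsilon/8)u$. This point lies in $B(o,2h)$ and is closer to $p$ than to $z$. Every parked $q$ has $\varphi(q)\le\varphi(w)$, so
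$$\|x-q\|\ge\varphi(x-w)=\tfrac12(H+\epsilon/8)>\|x-p\|.$$
The $j$-th update therefore multiplies $H-\epsilon/8$ by $1-1/(2j+2)$. After $O(\epsilon^{-2})$ updates we have $H\le\epsilon/4$.

On the remaining segment to $w$, all instances within $\epsilon/4$ of $p$ are nearest to $p$. They lead $p$ to $w$ with total gain at most $3/2$, which multiplies its number of updates by at most a constant. Thus $O(\epsilon^{-d-2})$ instances produce $\Theta(\epsilon^{-d})$ prototypes. ■

The preceding sequences were chosen with care. The next theorem shows that wild norms also cause proliferation with random instances, when the individual gains are small.

**Theorem 5.** *In every wild norm there are a linearly separable two-concept target with at most $d+3$ points, and constants $A_0,c>0$, with the following property. For every sufficiently small $\eta$ there is a distribution on the target such that, whenever*
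$$\eta/2\le a_j\le\eta\quad\text{for all } j\le A_0/\eta,$$
*independent instances produce at least $c/(\sqrt\eta\,\log(1/\eta))$ mistakes with probability at least $c$.*

The later gains may be zero, making the total gain at most $A_0$. For the same points and these gains, any tame norm gives a mistake bound independent of $\eta$, by Theorem 1(b).

Proof: Each new positive prototype will drift along a line until its starting point is misclassified again. A slowly advancing negative prototype ensures that it is replaced before it reaches its predecessors.

*The target.* Take $u,v_i,\varphi_i$ from Lemma 3, and put $y_i=v_i+u/(2s)$. Then $\|y_i\|\ge\varphi_i(y_i)>\|v_i\|$. So the convex function $t\mapsto\|y_i-tu\|$ is smaller at $1/(2s)$ than at $0$, and it regains its initial value at some $\ell_i>1/(2s)$. Define
$$x_i=y_i/\ell_i,\qquad f_i(t)=\|x_i-tu\|.$$
By convexity, $f_i<f_i(0)=f_i(1)$ on $(0,1)$, and $f_i$ is strictly increasing on $[1,\infty)$.

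Choose $\alpha\in(0,1/4]$ with $f_i(\alpha)>f_i(3/4)$ for all $i$. Chord slopes of a convex function are nondecreasing in both endpoints. Hence for some $\omega\in(0,1]$,
$$f_i(t)-f_i(t')\ge\omega(t'-t)\qquad\text{whenever } t\le\alpha\text{ and } t\le t'\le3/4.\tag{1}$$

The positive concept consists of $x_1,\dots,x_s$ and $b=\frac34u$. The negative concept consists of $\frac32u$ and $(\frac32-\alpha)u$. By linear independence, some linear functional equals $-1/s$ at every $v_i$. It equals $1$ at $u$ and is negative at every $x_i$, so it separates the concepts.

*The distribution.* We have $\sum_i\ell_ix_i=-u/2$. Within the positive concept, give the $x_i$ masses proportional to $\ell_i$, and give $b$ a mass $\pi>0$ small enough that the mean is $-\xi u$ with $\xi>0$. Make the two negative points equally likely. Put $\sigma=\sqrt\eta\,\log(1/\eta)$, and let an instance be negative with probability $\mu=K\sigma$. The constant $K$ is chosen below, after which $\eta$ is taken sufficiently small. Set
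$$L=\left\lfloor\frac1{8(1+\xi)\eta}\right\rfloor,\qquad T=L\lfloor1/\mu\rfloor.$$
For the analysis, alter the gains beyond index $A_0/\eta$ so that all gains lie in $[\eta/2,\eta]$. We check at the end that the altered gains are never used.

Let
$$Q_j=\prod_{i\le j}(1-a_i),\qquad m_j=-\xi+(\tfrac34+\xi)Q_j,\qquad r_j=\tfrac\alpha2(1-Q_j).$$
Consider the following events.

1. For all $t,j\le T$, updating $b$ with the first $j$ positive instances after time $t$ gives a point within $\sigma$ of $m_ju$.
2. For all $j\le T$, updating $\frac32u$ with the negative instances numbered $2,\dots,j+1$ gives a point within $\sigma$ of $(\frac32-r_j)u$.
3. Up to time $T$, every $\lceil\sigma/\eta\rceil$ consecutive instances include $b$.
4. Up to time $T$, every $L$ consecutive instances include between $\mu L/2$ and $2\mu L$ negative ones.
5. The first instance is $b$, and the first negative instance is $\frac32u$.

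In events 1 and 2, each deviation is a weighted sum of independent, bounded, centered vectors. The weights are at most $\eta$ and sum to at most $1$, so their squares sum to at most $\eta$. Hoeffding's inequality in each coordinate bounds the probability of a deviation exceeding $\sigma$ by $2d\exp(-\Omega(\log^2(1/\eta)))$.

In events 3 and 4, a given window fails with probability $\exp(-\Omega(\sigma/\eta))$, by the Chernoff bound. Since $T\le\eta^{-3/2}$, events 1–4 hold together with probability $1-o(1)$. Event 5 has probability $(1-\mu)\pi/2$. All five therefore hold with probability at least $\pi/3$, and we assume that they do.

*The course of the run.* We claim that up to time $T$:

- the only mistakes are the first negative instance and presentations of $b$;
- every other positive instance updates the newest positive prototype.

Suppose this holds before the current step. A *phase* runs from the creation of one positive prototype to the creation of the next. Write $m=m_j$ if the newest positive prototype has received $j$ updates, and write $m'$ for the corresponding value of any older one. Write $r=r_j$ if the negative prototype has received $j$ updates, with $r=0$ before it exists. By events 1 and 2, these prototypes lie within $\sigma$ of $mu$, $m'u$ and $(\frac32-r)u$, respectively.

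The distances from $b$ to the newest positive prototype and to the negative prototype are within $\sigma$ of $\frac34-m$ and $\frac34-r$. A phase can therefore end only when $m\le r+2\sigma$. In particular, $m'\le\alpha$.

Within a phase, $m$ and $m-r$ are nonincreasing and fall by at most $(1+\xi)\eta$ per step. Thus $m\ge5/8$ during the first $L$ steps of each phase. By event 4, the negative prototype appears during these steps of the first phase.

There are at most $2L$ negative instances up to time $T$, and $Q_{2L}\ge1-2L\eta\ge3/4$. Each negative update therefore increases $r$ by at least $\alpha\eta/8$. In every phase after the first, the first $L$ steps increase $r$ by at least
$$\frac{\mu L}{2}\cdot\frac{\alpha\eta}{8}\ge c_1K\sigma,\qquad\text{where } c_1=\frac{\alpha}{256(1+\xi)}.$$
After these steps, every older positive prototype satisfies
$$m'\le r-(c_1K-2)\sigma.\tag{2}$$
Put $C_1=2+3(1+\xi)$, and fix $K$ so that $c_1K-2-C_1>2/\omega$.

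Once $m<r-2\sigma$, the first $L$ steps of the phase have passed. By (2), the negative prototype is then strictly closer to $b$ than every positive prototype is. The next presentation of $b$ ends the phase, and by event 3 it comes within $\lceil\sigma/\eta\rceil$ steps unless time $T$ is reached first. Hence at all times so far,
$$m\ge r-C_1\sigma.\tag{3}$$
It follows that $m-m'>2\sigma/\omega$ for every older positive prototype. During the first $L$ steps of a phase this comes from $m\ge5/8$ and $m'\le1/4$. Afterwards it comes from (2) and (3).

We now examine the current instance.

- **It is some $x_i$.** Its distance to the newest positive prototype is at most $f_i(m)+\sigma$. By (1), its distance to an older one is at least $f_i(m')-\sigma>f_i(m)+\sigma$. Its distance to the negative prototype is at least $f_i(5/4)-\sigma$. This is also larger, because (3) gives $f_i(m)\le f_i(0)+C_1\sigma$, while $f_i(5/4)>f_i(0)$.
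- **It is $b$.** Since $m-m'>2\sigma$, the newest positive prototype is closer than every older one. So $b$ either updates it or is misclassified.
- **It is negative, and not the first negative instance.** It is within $1/4$ of the negative prototype and at least $1/2-\sigma$ from every positive one. It is classified correctly.

This proves the claim by induction.

*Counting the mistakes.* Choose $A_0\ge1$ with $(\frac34+\xi)e^{-A_0/2}\le\xi/2$. Then $m_j\le-\xi/2$ for $j\ge A_0/\eta$. By (3), each positive prototype receives fewer than $A_0/\eta$ updates. The negative prototype receives at most $2L<A_0/\eta$. So the altered gains are never used.

At least $T/2$ of the first $T$ instances are positive. The number of positive prototypes is therefore at least
$$\frac{T/2}{1+A_0/\eta}=\Omega(1/\mu)=\Omega\!\left(\frac1{\sqrt\eta\,\log(1/\eta)}\right).\qquad\blacksquare$$

Together, these results characterize the norms.

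**Theorem 6.** *For a norm on $\mathbb R^d$, $d\ge2$, and algorithms without a threshold, the following are equivalent.*

1. *The norm comes from an inner product, or $d=2$.*
2. *For every hull-separated target and all summable gains, every infinite training sequence produces only finitely many mistakes.*
3. *For every hull-separated target, DS has $S(n)=O(n^{1-c})$ for some $c>0$.*
4. *For every hull-separated target and every finite $A$, the expected total number of mistakes on independent, identically distributed instances is bounded uniformly over all distributions on the target and all gains with total at most $A$.*

Proof: Statement 1 implies the others by Theorem 1. If statement 1 fails, the norm is wild. Theorem 3, applied to two disjoint unit balls with a small gap, then refutes statements 2 and 3. Theorem 5, with the later gains set to zero, refutes statement 4. ■

## 5 Conclusions

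Concept shape and metric play different roles in instance-averaging. Hull-separation guarantees a vanishing mistake rate on every training sequence. For DS it is also necessary if the guarantee is to survive a slight enlargement of the concepts. A sufficiently small threshold removes this restriction on shape.

The metric determines how much better than $n/\log n$ mistakes one can do. In inner-product norms and in the plane, summable gains give a finite mistake bound, as instance-saving does. In every other norm, a summable schedule can make $\Theta(n/\log n)$ mistakes on two balls. For a fixed wide, hull-separated target, DS guarantees a mistake rate of $\epsilon$ after polynomially many instances in $1/\epsilon$ when the norm is tame, and only after exponentially many when it is wild.

Several questions remain open. The Euclidean exponent for DS lies between $d/(d+2)$ and $d/(d+1)$, and we have not determined it. Our lower bound for random instances uses small gains and a distribution that depends on their size, so it does not cover DS. We have not analyzed label noise or the adaptive thresholds of Kibler and Aha.

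## References

Ackerman, M., & Dasgupta, S. (2014). Incremental clustering: The case for extra clusters. In *Advances in Neural Information Processing Systems 27*. arXiv:1406.6398.

Aha, D. W., Kibler, D., & Albert, M. K. (1991). Instance-based learning algorithms. *Machine Learning*, *6*, 37–66.

Bradshaw, G. (1987). Learning about speech sounds: The NEXUS project. In *Proceedings of the Fourth International Workshop on Machine Learning* (pp. 1–11). Morgan Kaufmann.

Dasgupta, S., Mahajan, G., & So, G. (2022). Convergence of online k-means. arXiv:2202.10640.

Dasgupta, S., & So, G. (2024). Online consistency of the nearest neighbor rule. In *Advances in Neural Information Processing Systems 37*. arXiv:2410.23644.

Hart, P. E. (1968). The condensed nearest neighbor rule. *IEEE Transactions on Information Theory*, *14*, 515–516.

James, R. C. (1947). Inner products in normed linear spaces. *Bulletin of the American Mathematical Society*, *53*, 559–564.

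Kakutani, S. (1939). Some characterizations of Euclidean space. *Japanese Journal of Mathematics*, *16*, 93–97.

Kibler, D., & Aha, D. W. (1988). *Comparing instance-averaging with instance-saving learning algorithms* (Technical Report 88-06). University of California, Irvine.

Klee, V. (1960). Circumspheres and inner products. *Mathematica Scandinavica*, *8*, 363–370.

Kohonen, T. (1986). *Learning vector quantization for pattern recognition* (Technical Report TKK-F-A601). Helsinki University of Technology.

Kulkarni, S. R., & Posner, S. E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory*, *41*, 1028–1039.

MacQueen, J. (1967). Some methods for classification and analysis of multivariate observations. In *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability* (Vol. 1, pp. 281–297).

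Martini, H., & Swanepoel, K. J. (2006). Antinorms and Radon curves. *Aequationes Mathematicae*, *72*, 110–138.

Moore, B. (1989). ART 1 and pattern clustering. In *Proceedings of the 1988 Connectionist Models Summer School* (pp. 174–185). Morgan Kaufmann.

Sebestyen, G. S. (1962). *Decision-making processes in pattern recognition*. Macmillan.

Wendell, R. E., & Hurter, A. P. (1973). Location theory, dominance, and convexity. *Operations Research*, *21*, 314–320.
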